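# Speculative Decoding under a Hard Deadline: The Optimal Worst-Case Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoding reproduces the target distribution exactly, but its speedup holds only on average. An unlucky run needs one target call per token. We ask how much acceleration an exactly unbiased decoder can guarantee on *every* run, and we determine the answer when the next-token likelihood ratios are bounded. The optimal deadline for $T$ tokens is $(\kappa^*+o(1))T$ calls, where $\kappa^*<1$ is an explicit functional of the likelihood-ratio random walk. The lower bound covers all adaptive algorithms. The matching decoder scores one draft per call and mixes biased verifiers whose biases cancel exactly. For ratios in $[1-\varepsilon,1+\varepsilon]$ we find $\kappa^*\sim\varepsilon/\log(1/\varepsilon)$. The worst case of the new decoder can therefore beat the average case of standard speculative decoding, $\varepsilon/2$, by an unbounded factor. We also treat batches and the bias forced by shorter deadlines.

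## 1 Introduction

In speculative decoding (SD) [1, 2], a small model $p$ proposes tokens and a large model $q$ scores them in one parallel call. A rejection rule makes the output law exactly $q$. Yin, Chen, Huang and Wang [3] measure its runtime by the number of rejections. They show that the expected number is $\sum_{t\le T}\mathbb E_q[\mathsf{TV}(p_t,q_t)]$, and that no unbiased token-by-token rule has a smaller expectation.

The two guarantees differ in strength. The output law is exact, while the runtime bound is only an average. With positive probability every draft is rejected at its first token, and aborting slow runs biases the output. A server with a fixed latency budget thus seems to have to give up either exactness or acceleration. This suggests the following question.

> *Can an exactly unbiased decoder be faster than autoregressive decoding with probability one? If so, what is the shortest deadline it can always meet?*

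We answer both parts in the oracle model of [3].

We first construct a decoder that is unbiased for every target. When the target stays within a known *profile* of the draft, for example $ap\le q\le bp$ at each prefix, the decoder always finishes its first $t$ tokens within $\kappa t+O(1)$ calls. Here $\kappa$ is any number above an explicit constant $\kappa^*<1$ (Theorem 1).

We then prove that $\kappa^*$ is optimal. Every unbiased algorithm needs a deadline of at least $\kappa^*T-2$, even if it chooses its queries freely, remembers all answers and backtracks (Theorem 2).

Next we bound $\kappa^*$ by Rényi divergences and evaluate it for accurate drafts (Theorem 3). The table gives calls per token, for long drafts, when the draft is a fair coin and the target is a coin with probabilities $(1\pm\varepsilon)/2$.

| Decoder | Expected | Worst case |
|---|---|---|
| Standard SD [1, 2, 3] | $\varepsilon/2$ | $1$ |
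| Block verification [4] | at most $\varepsilon^2$ | $1$ |
| This paper | at most the worst case | $(1+o(1))\,\varepsilon/\log(1/\varepsilon)$, optimal |

Finally, we find the optimal rate with $M$ drafts per call up to a factor $2+o(1)$ (Theorem 4). We also show that the bias forced by a deadline has three regimes (Theorem 5).

The construction has two new ingredients. One is a tilted form of block verification that satisfies an exact exponential-moment identity. The other is a credit scheme that turns this identity into a hard budget with zero bias. Appendix A sketches the proofs.

### 1.1 Related works

**Expected efficiency of speculative decoding.** The closest algorithm is block verification, due to Sun et al. [4]. It maximizes the expected accepted length among verifiers that are unbiased round by round. Thomas, Hidary and Pal [5] extend this optimality to verifiers with off-path information. Our Algorithm 1 uses the backward scan of [4] and reduces to it at $s=1$. The greedy variant in [4] already carries state between rounds, with the aim of lengthening a single round.

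Multi-draft verification is studied in [6, 7, 8]. In particular, [8] characterizes when two drafts of one token give certain acceptance. Pankratov and Alistarh [9] and Pan [10] bound the expected yield of draft trees. They use models with an independent target row at every prefix, as our hard instance does. We know of no earlier unbiased single-draft decoder with a worst-case rate below one call per token.

**Worst-case and exponential costs.** Variable acceptance counts leak information about the generated text [11], which is another reason to want a fixed schedule. Rényi quantities also govern exact sampling under exponential communication cost [12] and the simulation of one source by another [13]. Those works count bits or source symbols, whereas we count restarts of a draft.

**Tools.** Profiles use Blackwell's comparison of experiments [14]. Lemma 1 is an instance of the Wiener–Hopf factorization [15]. Equation (3) is a running-maximum equation of the kind studied by Bank and El Karoui [16]. We prove what we need from these directly.

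## 2 Preliminaries

### 2.1 Background

The vocabulary $\mathcal V$ is finite, the horizon is $T$, and logarithms are natural. For a prefix $u$, we call $p(\cdot|u)$ and $q(\cdot|u)$ the *rows* at $u$. As in [3], the draft model is free and only target calls are counted. Arithmetic is exact.

**Definition 1.** An *oracle call* submits a sequence $x_{1:t}$ with $t\le T$ and returns the rows $q(\cdot|x_{1:i-1})$ for $1\le i\le t$. A *decoder* is any randomized adaptive algorithm that knows $p$, makes oracle calls, and outputs a sequence in $\mathcal V^T$. It is *unbiased* on $q$ if the output has law $q$. It has *deadline* $k$ on $q$ if it makes at most $k$ calls with probability one.

### 2.2 Problem setup

A deadline requires some relation between draft and target. A *profile* is a pair $P\ne Q$ of distributions with full support on a finite set $\mathcal Z$ of *labels*. Write
$$\ell=Q/P,\qquad a=\min\ell<1<b=\max\ell .$$

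**Definition 2.** The rows at $u$ *fit* the profile if some Markov kernel $K_u$ from $\mathcal Z$ to $\mathcal V$ satisfies
$$p(\cdot|u)=\sum_zP(z)K_u(\cdot|z),\qquad q(\cdot|u)=\sum_zQ(z)K_u(\cdot|z).$$
Let $\mathcal Q(p)$ be the set of targets whose rows all fit.

The models may depend on the prefix in any way. Two examples matter most.

**Bounded ratios.** Take two labels, with ratios $a$ and $b$, so that $P(\ell=b)=(1-a)/(b-a)$. The rows fit exactly when $a\,p(\cdot|u)\le q(\cdot|u)\le b\,p(\cdot|u)$. The two rows of the kernel are $(bp-q)/(b-1)$ and $(q-ap)/(1-a)$. This covers all pairs of nonstationary Markov chains with transition probabilities bounded below. The *$\varepsilon$-profile* is the case $a=1-\varepsilon$, $b=1+\varepsilon$, in which $P$ is a fair coin.

**The memoryless instance.** Take $\mathcal V=\mathcal Z$, $p=P^{\otimes T}$ and $q=Q^{\otimes T}$.

**Why the usual verifiers have no deadline.** Run SD or block verification on the memoryless instance. Given all earlier rounds, the first draft token has law $P$ and the first committed token has law $Q$. They differ with probability at least $\mathsf{TV}(P,Q)$, and then the round yields only one token. So $T$ calls are needed with probability at least $\mathsf{TV}(P,Q)^T$. The argument applies to every single-draft verifier that is unbiased round by round.

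**The rate.** Let $z_1,z_2,\dots$ be i.i.d. with law $P$, and put $L_j=\prod_{i\le j}\ell(z_i)$ with $L_0=1$. For $g>0$ define
$$\Delta(g)=\mathbb E_P\Big(1-\sup_{j\ge1}g^jL_j\Big)_+. \tag{1}$$
On the interval $I=(1/b,\ e^{\mathrm{KL}(P\|Q)})$, define
$$\sigma(g)=1+\frac{g-1}{\Delta(g)},\qquad \kappa(g)=\frac{\log g}{\log\sigma(g)},\qquad \boxed{\ \kappa^*=\sup_{g\in I}\kappa(g)\ } \tag{2}$$
with $\kappa(1)=\Delta(1)$ by continuity. Lemma 1 shows that these quantities are well defined and that $0<\kappa^*<1$.

## 3 Analysis on Worst-Case Efficiency and Optimality

Our first theorem covers both output quality and runtime. It is proved in Appendix C.

**Theorem 1 (Unbiased decoding with a deadline).** *Fix a profile and $\kappa>\kappa^*$. There are constants $n$ and $C$, depending only on $(P,Q,\kappa)$, and a decoder with the following properties for every $\mathcal V$, $T$, $p$ and $q$.*

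1. *The output has law exactly $q$.*
2. *Each call scores one draft of at most $n$ new tokens sampled from $p$.*
3. *With probability one, for every $t\le T$, the first $t$ tokens are final after at most $\kappa t+C(1+B_t)$ calls. Here $B_t$ counts the positions $i\le t$ at which the rows at the output prefix $x_{1:i-1}$ do not fit.*

*In particular, the decoder has deadline $\kappa T+C$ on all of $\mathcal Q(p)$.*

A wrong profile therefore costs time but never introduces bias. On $\mathcal Q(p)$, one can add dummy calls and release token $t$ after call $\lfloor\kappa t+C\rfloor$. The number of calls before each token then reveals nothing about the text.

**The decoder.** Lemma 2 reduces the problem to turning drafts of i.i.d. $P$ labels into i.i.d. $Q$ labels. We do this in blocks of length $n$, using a verifier with a parameter $s>0$. Set $\gamma_0=1$, and let $\gamma_m=\gamma_m(s)$ solve
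$$\gamma_m=s+(1-s)\,\mathbb E_P\max_{0\le j\le m}L_j\gamma_{m-j}. \tag{3}$$
Put $g_m=\gamma_{m-1}/\gamma_m$. For $y>1$, let $W_m(y)=1+(y-1)/s$. For $0\le y\le1$, let
$$W_0(y)=y,\qquad W_m(y)=\mathbb E_P\,W_{m-1}(y\,g_m\ell).$$
Along a label sequence, start from $y_0=1$ and define
$$y_i'=y_{i-1}\,g_{n-i+1}\,\ell(z_i),\qquad y_i=\min\{1,y_i'\},\qquad w_i=W_{n-i}(y_i).$$
For $i<n$, define the residual weights
$$r_i(z)=\frac{P(z)}{s}\big(y_i\,g_{n-i}\,\ell(z)-1\big)_+,\qquad |r_i|=\sum_zr_i(z).$$

> **Algorithm 1: Tilted block verification**
>
> Set $t=0$. While $t<n$:
> 1. Draft labels $z_{t+1},\dots,z_n$ i.i.d. from $P$. This costs one call.
> 2. With probability $w_n$, keep the whole draft and finish.
> 3. Otherwise scan $i=n-1,\dots,t$. Halt at $i$ with probability $|r_i|/(|r_i|+1-w_i)$, where $0/0=0$.
> 4. *Rejection.* Keep $z_{t+1:i}$, draw $z_{i+1}$ from $r_i/|r_i|$, and set $t=i+1$.

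For $s>1$ the verifier is lenient, like the biased rules of [3, Section 4]. For $s<1$ it is strict and spends extra rejections to overcorrect. The full decoder keeps a hidden, bounded credit of unused rejections. It runs a lenient block when the credit is low and a strict block when it is high. Lemma 5 makes these biases cancel exactly and keeps the credit independent of the text.

### 3.1 Optimality of the deadline

Let $k^*(T)$ be the least $k$ such that, for every $\mathcal V$ and $p$, some decoder is unbiased with deadline $k$ on all of $\mathcal Q(p)$.

We also give an instance-dependent bound. A *resampling decoder* builds every submitted sequence, and its output, from three consecutive parts:

- a possibly empty prefix of an earlier submitted sequence;
- at most one token of its own choice;
- fresh tokens sampled from $p$.

It may know $q$, keep any state, and return to abandoned drafts. This class contains the rejection-based framework of [3], both verifiers of [4], and the decoder of Theorem 1.

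**Theorem 2 (Deadline lower bound).**

1. *If $P$ has rational entries, then $k^*(T)\ge\kappa^*T-2$ for all $T$. Hence $k^*(T)/T\to\kappa^*$.*
2. *For every profile, an unbiased resampling decoder with deadline $k$ on the memoryless instance has $k\ge\kappa^*T-2$.*

The best guaranteed acceleration is therefore $1/\kappa^*$. The next result estimates it.

**Theorem 3 (Size of the optimal rate).** *For every profile,*
$$\kappa^*\le\sup_{\beta>0,\ \beta\ne1}\frac{\log\mathbb E_P\ell^\beta}{\beta\log\beta}.$$
*For the $\varepsilon$-profile,*
$$\kappa^*\ge\sup_{0<t<\varepsilon}\frac{\log\frac{1+\varepsilon}{1+t}}{\log(1/t)},\qquad\text{and}\qquad \kappa^*=(1+o(1))\frac{\varepsilon}{\log(1/\varepsilon)}\quad\text{as }\varepsilon\to0.$$

**Takeaways.** At $\varepsilon=0.1$, numerical evaluation of the two bounds gives $0.019\le\kappa^*\le0.022$. An acceleration above $45$ can thus be guaranteed on every sufficiently long run. On the corresponding memoryless instance, standard SD averages $20$. This does not contradict the optimality theorem of [3]. Our decoder reads ahead in the draft and keeps hidden state, so it lies outside the class considered there.

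### 3.2 Analysis for batch decoding

Now let each call submit $M$ sequences, and define $k_M^*(T)$ accordingly.

**Theorem 4 (Batch deadline).** *For the $\varepsilon$-profile, as $\varepsilon\to0$ and uniformly in $M\ge1$,*
$$\frac{(1-o(1))\,\varepsilon}{\log M+\log(1/\varepsilon)}\le\liminf_{T\to\infty}\frac{k_M^*(T)}T\le\limsup_{T\to\infty}\frac{k_M^*(T)}T\le\frac{(1+o(1))\,\varepsilon}{\max\{\log M,\log(1/\varepsilon)\}}.$$

**Takeaways.** When $\log M=o(\log(1/\varepsilon))$, a batch gives no first-order gain over one draft. The freedom to choose where to cut a single draft already supplies about $1/\varepsilon$ alternatives.

## 4 Analysis on the Deadline–Bias Tradeoff

A deadline below $\kappa^*T-2$ forces bias. We measure it on the whole sequence:
$$\delta^*(k,T)=\sup_{\mathcal V,\,p}\ \inf_{\mathcal A}\ \sup_{q\in\mathcal Q(p)}\mathsf{TV}(\mathbb P^{\mathcal A},q),$$
where $\mathcal A$ ranges over decoders with deadline $k$.

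**Theorem 5 (Three regimes).** *Let $P$ have rational entries, fix $\kappa>0$, and put $k=\lfloor\kappa T\rfloor$. As $T\to\infty$:*

1. *If $\kappa<\Delta(1)$, then $\delta^*(k,T)\to1$.*
2. *If $\Delta(1)<\kappa<\kappa^*$, then $\delta^*(k,T)=e^{-\Theta(T)}$.*
3. *If $\kappa>\kappa^*$, then $\delta^*(k,T)=0$ for all large $T$.*

**Takeaways.** One curve $\kappa(g)$ gives both thresholds. Its value at $g=1$ is the rate needed for vanishing bias, and its supremum is the rate needed for zero bias. For the $\varepsilon$-profile, $\Delta(1)\le\mathrm{KL}(Q\|P)\le\varepsilon^2$. Removing an exponentially small bias then multiplies the optimal deadline by at least $(1-o(1))/(\varepsilon\log(1/\varepsilon))$.

## 5 Discussions

**Scope.** The results are first-order statements in $T$, and we report no experiments on language models. The constant $C$ produced by our proof is very large. A practical version would need a better credit scheme, and language-model pairs may fit only wide profiles.

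**Open questions.** The exact batch rate is open, and our bounds differ by a factor $2+o(1)$ when $M\approx1/\varepsilon$. We also do not know the growth of $k^*(T)-\kappa^*T$, or the instance-dependent rate for a fixed pair of Markov chains.

---

# Appendix

## A Proof Sketch

### A.1 Sketch for Theorem 1

Let $Z$ be the block produced by Algorithm 1, and let $N$ be its number of rejections. For $s\ne1$ the block is biased. Weighting each run by $s^N$ removes the bias exactly:
$$\mathbb E[s^N;Z=z]=Q^{\otimes n}(z)/\gamma_n(s).$$
Suppose the credit has a law locally proportional to $s^v$ at level $v$. Conditioning on the credit *after* the block then produces exactly the weight $s^N$.

We give the credit a wide Gaussian law, and at each level we use the $s$ given by its local logarithmic slope. If credit is added at a rate above $\kappa^*$, the new credit stochastically dominates the old one whichever block was produced. A rare corrective block removes the remaining error in the law of $Z$. Discarding surplus credit then restores independence.

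### A.2 Sketch for Theorem 2

Count the times at which $g^jL_j$ sets a new record along a sequence. One call raises the best available count by at most one plus a geometric variable. An unbiased output must have the record count of a $Q$-sequence. Comparing one exponential moment of the two counts gives $k+2\ge\kappa(g)T$.

## B Properties of the Rate

For $g>0$ put
$$Y_j=g^jL_j,\qquad H=\sup_{j\ge0}Y_j,\qquad H'=\sup_{j\ge1}Y_j .$$
Then $H=\max\{1,H'\}$, and $H'$ is distributed as $g\ell$ times an independent copy of $H$.

A *record* is an index $j\ge1$ with $Y_j>\max_{i<j}Y_i$. Let $\tau$ be the first record, and set
$$\rho=\mathbb P_P(\tau<\infty),\qquad \xi=\mathbb E_P[Y_\tau;\tau<\infty]=\mathbb E_Q[g^\tau;\tau<\infty].$$
For $g\in I$ we have $gb>1$ and $\mathbb E_P\log(g\ell)<0$. Hence $Y_j\to0$ almost surely under $P$, $0<\rho<1$, and $\xi>\rho$. By the strong Markov property, the total number $\Gamma$ of records satisfies $\mathbb P_P(\Gamma\ge r)=\rho^r$.

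**Lemma 1.**

1. *On $I$, the function $\Delta$ is positive and continuous, and $\sigma(g)=(\xi-\rho)/(1-\rho)>0$. The numbers $g-1$, $\xi-1$ and $\sigma(g)-1$ have the same sign, and $\xi$ lies between $1$ and $\sigma(g)$.*
2. *At $g=1$, $\Delta(1)=(1-\rho)/\mathbb E_Q\tau\le\mathrm{KL}(Q\|P)$.*
3. *For $0<g<1$, $\mathbb E_PH=\Delta(g)/(1-g)$.*
4. *We have $0<\kappa^*<1$. For $\kappa>\kappa^*$ and every $s>0$,*
$$\Delta(s^\kappa)<\chi_\kappa(s):=\frac{s^\kappa-1}{s-1},\qquad\text{where }\chi_\kappa(1):=\kappa. \tag{4}$$

*Proof.* (1) Define
$$\xi(\beta)=\mathbb E_P[Y_\tau^\beta;\tau<\infty],\qquad D(\beta)=\mathbb E_P[1-(H')^\beta;H'<1].$$
For $\beta<0$, splitting at the first record and at the first step gives, respectively,
$$(1-\xi(\beta))\,\mathbb E_PH^\beta=1-\rho,\qquad \big(1-\mathbb E_P(g\ell)^\beta\big)\,\mathbb E_PH^\beta=D(\beta).$$
Therefore
$$(1-\rho)\big(1-\mathbb E_P(g\ell)^\beta\big)=(1-\xi(\beta))\,D(\beta). \tag{5}$$
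Since $1<Y_\tau\le gb$ and $H'\ge ga$, both sides are entire functions of $\beta$. So (5) holds at $\beta=1$, where it reads
$$(1-\rho)(1-g)=(1-\xi)\Delta(g).$$
For $g\ne1$ this gives $\Delta(g)>0$ and $\sigma(g)-1=(\xi-1)/(1-\rho)$, which imply the formula and the sign claims. At $g=1$ we have $\xi=\mathbb P_Q(\tau<\infty)=1$, and $\Delta(1)>0$ because $\Delta$ is nonincreasing.

Almost surely, $g^jL_j\to0$ uniformly on compact subsets of $I$. So $H'$ is continuous in $g$, and $\Delta$ is continuous by bounded convergence.

(2) Take $g=1$ and differentiate (5) at $\beta=1$. This gives $(1-\rho)\mathrm{KL}(Q\|P)=\xi'(1)\Delta(1)$. By Wald's identity,
$$\xi'(1)=\mathbb E_Q\log L_\tau=\mathrm{KL}(Q\|P)\,\mathbb E_Q\tau .$$
Also $\xi'(1)\ge1-\rho$, because $y\log y\ge y-1$. Both claims follow.

(3) We have $\mathbb E_PH\le\sum_jg^j<\infty$. Since $H=H'+(1-H')_+$, it follows that $\mathbb E_PH=g\,\mathbb E_PH+\Delta(g)$.

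(4) If $g\le1/b$, then $Y$ is nonincreasing and $\Delta(g)=1-g$. If $g\ge e^{\mathrm{KL}(P\|Q)}$, then $\log Y$ is a nondegenerate walk with nonnegative drift, so $\Delta(g)=0$. This proves (4) when $g=s^\kappa\notin I$. For $g\in I$, (4) is a rearrangement of $\kappa(g)<\kappa$.

Finally, $\kappa^*\ge\Delta(1)>0$. On $I$ we have $\Delta\le1-1/b$, so
$$\kappa(g)\le\frac{\log g}{\log\big(1+\frac{g-1}{1-1/b}\big)}.$$
The right side extends continuously to the compact closure of $I$ and is less than $1$ there. ∎

## C Proof of Theorem 1

### C.1 Reduction to labels

A *label procedure* repeatedly drafts i.i.d. $P$ labels to the end of the current block and keeps a prefix. If the prefix is proper, it appends one label of its choice, which counts as a rejection. A block with $N$ rejections uses at most $N+1$ drafts. Any prescribed block can be *forced* with $n$ rejections, by always keeping the empty prefix.

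**Lemma 2.** *A label procedure with output law $Q^{\otimes T}$ gives a decoder that is unbiased on $\mathcal Q(p)$ and makes one call per draft.*

*Proof.* Fix a rule that selects $K_u$ from the two rows at $u$. To draft, sample tokens from $p$ and call the oracle. Independently give each draft token $x$ at prefix $u$ the label $z$ with probability $P(z)K_u(x|z)/p(x|u)$. When the procedure appends label $z$ at prefix $u$, draw a token from $K_u(\cdot|z)$. The rows at this $u$ have already been returned.

The tokens and labels of a draft have joint law $\prod_iP(z_i)K_{x_{1:i-1}}(x_i|z_i)$. So we may equally draw all labels first, i.i.d. from $P$, and then generate the tokens from left to right. All decisions depend on labels only. Given the whole label history, the output tokens therefore have law $\prod_iK_{x_{1:i-1}}(x_i|z_i)$, where $z$ is the output label sequence. Averaging over $z\sim Q^{\otimes T}$ gives $q(x)$. ∎

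### C.2 Tilted block verification

Write $H_m=\max_{0\le j\le m}L_j\gamma_{m-j}$ and $H_m'=\max_{1\le j\le m}L_j\gamma_{m-j}$. Expectations involving $L$, $\ell$ and $H$ are under $P$. Since $\mathbb E\ell=1$, we have $\mathbb EH_m'=\mathbb EH_{m-1}$.

**Lemma 3.** *Equation (3) has a unique positive solution, and*
$$g_m=1+(s-1)\delta_m,\qquad \delta_m:=\mathbb E(1-H_m'/\gamma_m)_+\in[0,1]. \tag{6}$$
*Algorithm 1 is well defined. Its output $Z$ and its number of rejections $N$ satisfy*
$$\mathbb E[s^N;Z=z]=\frac{Q^{\otimes n}(z)}{\gamma_n(s)}\qquad\text{for all }z\in\mathcal Z^n. \tag{7}$$
*The joint law of $(Z,N)$ is locally Lipschitz in $s$.*

*Proof.* **Step 1: the numbers $\gamma_m$.** Equation (3) says that $\gamma_m$ is a zero of
$$\gamma\mapsto\gamma-s-(1-s)\,\mathbb E\max\{\gamma,H_m'\}.$$
This function has slopes between $\min\{1,s\}$ and $\max\{1,s\}$. Its value at $0$ is $-\gamma_{m-1}<0$, by (3) at index $m-1$. So it has a unique zero, which is positive. The slope bound and induction show that $\gamma_m$ is locally Lipschitz in $s$.

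Subtracting consecutive equations gives $\gamma_m-\gamma_{m-1}=(1-s)\mathbb E(\gamma_m-H_m')_+$, which is (6).

**Step 2: the functions $W_m$.** We claim that, for all $y\ge0$,
$$W_m(y)=\frac y{\gamma_m}+\Big(\frac1s-1\Big)\mathbb E\Big(\frac{yH_m}{\gamma_m}-1\Big)_+. \tag{8}$$
For $y\ge1$ the positive part can be dropped, and (3) turns the right side into $1+(y-1)/s$. For $y\le1$ the case $m=0$ is immediate. For $m\ge1$ and $y\le1$, the recursion and the induction hypothesis give (8) with $H_m'$ in place of $H_m$. The two versions agree because $y\le1$.

In particular $W_m(1)=1$. By the recursion, each $W_m$ is nonnegative and nondecreasing, so $0\le w_i\le1$. Since $W_m(y)=W_m(\min\{1,y\})+(y-1)_+/s$, a draft satisfies
$$w_i=\mathbb E[w_{i+1}\mid z_{1:i}]+|r_i|. \tag{9}$$

**Step 3: one round.** Regard keeping the whole draft as halting at $n$. We claim that, given $z_{1:i}$, the round halts at an index at least $i$ with probability $w_i$. This holds at $i=n$.

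Suppose it holds at $i+1$. By (9), the scan reaches $i$ with conditional probability $1-w_i+|r_i|$. It therefore halts at $i$ with conditional probability $|r_i|$, and (9) gives the claim at $i$.

A label drawn from $r_i$ has $y_{i+1}'>1$. So every round starts with $y_t=w_t=1$, and it halts almost surely.

**Step 4: the whole block.** By Step 3, a round starting after position $t$ outputs $z_{t+1:i}$ with a rejection at position $i$ with probability $P(z_{t+1})\cdots P(z_i)\,(y_i'-1)_+/s$. It outputs $z_{t+1:n}$ without a rejection with probability $P(z_{t+1})\cdots P(z_n)\,y_n$. Hence the probability of output $z$ with rejection set $F$ is
$$P^{\otimes n}(z)\,y_n\prod_{i\in F}\frac{(y_i'-1)_+}{s}.$$
This is locally Lipschitz in $s$. Multiply it by $s^{|F|}$ and sum over $F$. Using $\max\{1,y_i'\}=y_i'/y_i$, we obtain
$$P^{\otimes n}(z)\,y_n\prod_{i=1}^n\frac{y_i'}{y_i}=P^{\otimes n}(z)\prod_{i=1}^ng_{n-i+1}\,\ell(z_i)=\frac{Q^{\otimes n}(z)}{\gamma_n}.\qquad∎$$

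### C.3 Growth of $\gamma_n$

**Lemma 4.** *For $\kappa>\kappa^*$ there is a constant $C_0$ such that, for all $n$,*
$$\gamma_n(s)\le s^{-\kappa n-C_0}\quad(0<s\le1),\qquad \gamma_n(s)\ge s^{-\kappa n-C_0}\quad(s\ge1).$$

*Proof.* Let $\Delta_j(g)=\mathbb E(1-\max_{1\le i\le j}g^iL_i)_+$. These functions are continuous in $g$ and decrease to $\Delta$ as $j\to\infty$. By (4) and compactness, there is $j_0\ge1$ with
$$\Delta_{j_0}(s^\kappa)<\chi_\kappa(s) \tag{10}$$
on $[1,a^{-1/\kappa}]$. For larger $s$ the left side vanishes, so (10) holds for all $s\ge1$. By (6), each $g_m$ lies between $1$ and $s$. The case $s=1$ is trivial.

**Case 1: $s>1$.** Put $g=s^\kappa$, and let $m$ minimize $\gamma_mg^m$ over $0\le m\le n$. Then $\gamma_{m-j}/\gamma_m\ge g^j$ for all $j\le m$. If $m\ge j_0$, then (6) and (10) give
$$g\le g_m\le1+(s-1)\Delta_{j_0}(g)<g,$$
a contradiction. So $m<j_0$, and $\gamma_ng^n\ge\gamma_mg^m\ge s^{-j_0}$.

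**Case 2: $s_1\le s<1$.** Since $\Delta_{j_0}(1)<\chi_\kappa(1)$, we can choose $s_1<1$ with $\Delta_{j_0}(s)\le\chi_\kappa(s)$ on $[s_1,1]$. All $g_i\ge s$, so $\delta_m\le\Delta_{j_0}(s)$ for $m\ge j_0$. By (6), $g_m\ge s^\kappa$ for these $m$. Hence $\gamma_n\le s^{-j_0-\kappa n}$.

**Case 3: $s<s_1$.** Fix $\kappa_1\in(\kappa^*,\kappa)$, and put $r=\kappa/\kappa_1>1$ and $g=s^\kappa=(s^r)^{\kappa_1}$. Lemma 1(3) and (4) give $\mathbb E\sup_{j\ge0}g^jL_j\le1/(1-s^r)$.

Let $m$ maximize $\gamma_mg^m$ over $0\le m\le n$. Then $\gamma_{m-j}\le g^j\gamma_m$, so (3) gives
$$\gamma_m\le s+\frac{1-s}{1-s^r}\,\gamma_m,\qquad\text{hence}\qquad\gamma_m\le\frac{1-s^r}{1-s^{r-1}}\le\frac1{1-s_1^{r-1}}.$$
Since $\gamma_ng^n\le\gamma_m$ and $s<s_1$, we get $\gamma_ng^n\le s^{-C_0}$ for a large enough constant $C_0$. ∎

### C.4 The credit scheme

Fix $n$, and write $\mu=Q^{\otimes n}$ and $\mu_0=\min_z\mu(z)$.

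**Lemma 5.** *Let $c\ge0$ be an integer with $\gamma_n(s)\le s^{-c}$ for $s\le1$ and $\gamma_n(s)\ge s^{-c}$ for $s\ge1$. There are an integer $S$, a law $\bar\nu$ on $\{-S,\dots,S\}$, and a label procedure with the following property. Given a credit $U\sim\bar\nu$, it outputs a block $Z$ using $N$ rejections, and a new credit $U'$, such that*
$$U'\le U+c+1-N\ \text{ almost surely},\qquad (Z,U')\sim\mu\otimes\bar\nu .$$

*Proof.* Let $\pi_\lambda$ be the law of $(Z,N)$ under Algorithm 1 with $s=e^{-\lambda}$. By (7),
$$\sum_j\pi_\lambda(z,j)\,e^{-\lambda(j-c)}=\mu(z)\,\Theta(\lambda),\qquad\Theta(\lambda):=\frac{e^{c\lambda}}{\gamma_n(e^{-\lambda})}. \tag{11}$$
By hypothesis, $\Theta\ge1$ for $\lambda\ge0$ and $\Theta\le1$ for $\lambda\le0$.

Choose $\Lambda>0$ with $e^{-\Lambda}/(1-e^{-\Lambda})\le\mu_0/8$. For a large integer $S$, let $\lambda_v$ be $\Lambda v/S$ clipped to $[-\Lambda,\Lambda]$. Define weights on $\mathbb Z$ by
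$$\nu(v)=\exp\Big(-\int_0^v\lambda_t\,dt\Big).$$
Below, $O(\cdot)$ refers to $S\to\infty$ with $n,c,\Lambda$ fixed, and is uniform in $v$ and $z$.

The weights are even and log-concave, with $\nu(0)=1$ and $\nu(\mathbb Z)=O(\sqrt S)$. Log-concavity gives $\nu(v+i)\le\nu(v)\nu(i)$ for $v,i\ge0$. Hence
$$\nu(\ge v)=\nu(\le-v)=O(\sqrt S)\,\nu(v)\qquad(v\ge0). \tag{12}$$
The choice of $\Lambda$ gives
$$\nu(>S)=\nu(<-S)\le\tfrac18\mu_0\,\nu(S),\qquad\nu(S)=e^{-\Lambda S/2}. \tag{13}$$

**Step 1: unbounded credit.** Start at credit $v$ with weight $\nu(v)$, run $\pi_{\lambda_v}$, and end at credit $v+c+1-N$. Let $\Pi(z,v)$ be the total weight of runs that output $z$ and end at $v$.

For $|i|\le n+c$ we have $\lambda_{v+i}=\lambda_v+O(1/S)$ and $\nu(v+i)=\nu(v)e^{-\lambda_vi+O(1/S)}$. By Lemma 3, $\pi_\lambda$ is Lipschitz on $[-\Lambda,\Lambda]$. So (11) gives
$$\Pi(z,v+1)=\sum_{j=0}^n\nu(v-c+j)\,\pi_{\lambda_{v-c+j}}(z,j)=\mu(z)\,\nu(v)\big[\Theta(\lambda_v)+O(1/S)\big]. \tag{14}$$
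We sum (14) over tails. By (12), the accumulated error is $O(S^{-1/2})$ times the first term of the tail. Thus, for large $S$ and $v\ge1$,
$$\Pi(z,\ge v)\ge\mu(z)\big(1-O(1/S)\big)\,\nu(\ge v-1)\ge\mu(z)\big[\nu(\ge v)+\tfrac12\nu(v)\big]. \tag{15}$$
Likewise, for $v\le-1$,
$$\Pi(z,\le v)\le\mu(z)\big(1+O(1/S)\big)\,\nu(\le v-1)\le\mu(z)\big[\nu(\le v)-\tfrac12\nu(v)\big]. \tag{16}$$
Summing (14) over all $v$ gives $\Pi(z,\mathbb Z)=\mu(z)[\Sigma+O(S^{-1/2})]$, with $\Sigma$ independent of $z$. Summing also over $z$ shows that $\Sigma=\nu(\mathbb Z)+O(S^{-1/2})$. Therefore
$$\Pi(z,\mathbb Z)=\mu(z)\big[\nu(\mathbb Z)+O(S^{-1/2})\big]. \tag{17}$$

**Step 2: bounded credit.** We make two changes.

First, delete all starting credits outside $[-S,S]$, and call the remaining weights $\nu_1$. By (13), this removes weight at most $\mu_0\nu(S)/4$.

Second, once a run started at $v$ has made $v+c+1+S$ rejections, keep its next draft in full. Now no run ends below $-S$. This alters only runs that would have ended below $-S$. By (16) and (13), their total weight is at most $\mu_0\nu(S)/8$.

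Let $\Pi_1$ denote the resulting weights. Since $\nu(v)\ge\nu(S)$ for $|v|\le S$, inequalities (13), (15) and (16) give
$$\Pi_1(z,\ge v)\ge\mu(z)\,\nu_1(\ge v)\qquad(v\ge1), \tag{18}$$
$$\Pi_1(z,\le v)\le\mu(z)\big[\nu_1(\le v)-\tfrac14\nu(v)\big]\qquad(-S\le v\le-1). \tag{19}$$
Write $\Pi_1(z,\mathbb Z)=\mu(z)[\nu_1(\mathbb Z)+d(z)]$. Conservation of weight gives $\sum_z\mu(z)d(z)=0$. By (13) and (17),
$$\eta:=\max_z|d(z)|=O(S^{-1/2}).$$

**Step 3: exact correction.** If $\eta>0$, add one more run, which starts at credit $0$ with weight $\eta$. It draws $z$ from the law $\mu(z)(1-d(z)/\eta)$ and forces that block with $n$ rejections. Let $\nu_2$ and $\Pi_2$ be the new starting and ending weights. Then
$$\Pi_2(z,\mathbb Z)=\mu(z)\,\nu_2(\mathbb Z)\qquad\text{for every }z. \tag{20}$$
Inequality (18) still holds for $\Pi_2$ and $\nu_2$. The left side of (19) grows by at most $2\eta\mu(z)$, and only for $v\ge-n$. For those $v$ we have $\nu(v)\ge\nu(n)\to1$, while $\eta\to0$. So for large $S$,
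$$\Pi_2(z,\le v)\le\mu(z)\,\nu_2(\le v)\qquad\text{for all }v\le-1 .$$
Together with (18) and (20), this gives $\Pi_2(z,\ge v)\ge\mu(z)\,\nu_2(\ge v)$ for every integer $v$.

**Step 4: discarding the surplus.** Put $\bar\nu=\nu_2/\nu_2(\mathbb Z)$. At credit $0$, use the corrective run with probability $\eta/(1+\eta)$. In all other cases use the run of Step 2.

By (20), $Z\sim\mu$. Given $Z=z$, the ending credit stochastically dominates $\bar\nu$. The quantile coupling therefore lowers it to a variable $U'$ whose conditional law is exactly $\bar\nu$. ∎

### C.5 Completing the proof

Choose $\kappa'\in(\kappa^*,\kappa)$, and take $C_0$ from Lemma 4 for $\kappa'$. Put $c=\lceil\kappa'n+C_0\rceil$, with $n$ so large that $c+2\le\kappa n$. Draw $U_0\sim\bar\nu$ and iterate Lemma 5. If $n$ does not divide $T$, pad the last block with dummy positions at which $q=p$.

Each block depends on the past only through its starting credit. By induction, $(Z_1,\dots,Z_j,U_j)\sim\mu^{\otimes j}\otimes\bar\nu$. So the labels are i.i.d. with law $Q$, and Lemma 2 gives unbiasedness on $\mathcal Q(p)$.

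The credit inequalities telescope. The first $j$ blocks use at most $j(c+1)+2S$ rejections, and hence at most $j(c+2)+2S$ calls. So $t$ tokens cost at most $\kappa t+C$ calls, with $C=\kappa n+2S$.

Now let $q$ be arbitrary. Define $q^\circ$ by replacing each target row that does not fit with the draft row. Then $q^\circ\in\mathcal Q(p)$, using the kernel $K_u(\cdot|z)=p(\cdot|u)$ at the replaced rows. A call to $q$ answers the same call to $q^\circ$.

Run the decoder on $q^\circ$. When a completed block first passes through a prefix $u$ whose rows do not fit, keep $u$ and discard the rest. Draw the next token from the known row $q(\cdot|u)$, and restart with fresh randomness and a fresh credit.

All rows before $u$ fit, so $u$ is reached with probability $q^\circ(u)=q(u)$. The same holds for complete sequences along which every row fits. Induction on the remaining length shows that the output has law $q$. At most $1+B_t$ runs contribute to the first $t$ tokens, which gives the bound $\kappa t+C(1+B_t)$. ∎

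## D Lower Bound

We prove Theorem 2.

**The hard instance.** For part 1, choose $V$ so that every $VP(z)$ is an integer, and let $p$ be uniform on $V$ tokens. Independently for each prefix $u$, choose a uniformly random labelling of the tokens in which label $z$ appears $VP(z)$ times. Set $q(x|u)=\ell(z)/V$, where $z$ is the label of $x$ at $u$.

These rows fit, with $K_u(\cdot|z)$ uniform on the tokens labelled $z$. Under every such $q$, the labels along a sample are i.i.d. with law $Q$. We let the oracle reveal the labellings along with the rows. For part 2, the labels are the tokens themselves.

We may assume that the decoder makes exactly $k$ calls, each of length $T$. Treat its output as call $k+1$. In both parts, each submitted sequence consists of

- a prefix of an earlier submitted sequence,
- at most one further position, and
- *fresh* positions, whose labels are i.i.d. $P$ given the past.

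In part 2 this holds by definition. In part 1, take the longest prefix $x_{1:j}$ shared with an earlier call. No row at $x_{1:i}$ with $i>j$ has been revealed. So the labels from position $j+2$ on are fresh.

**Step 1: records available to the decoder.** Fix $g\in I$, and use the notation of Appendix B. Let $R$ be the number of records along the output.

Extend the fresh labels of call $i$ to an infinite i.i.d. sequence. Let $\Gamma_i$ be the number of records of the walk formed from these labels alone. The $\Gamma_i$ are i.i.d., with $\mathbb P(\Gamma_i\ge r)=\rho^r$.

A record of the submitted sequence at a fresh position is also a record of this walk. So call $i$ raises the largest record count seen so far by at most $1+\Gamma_i$. Hence
$$R\le\sum_{i=1}^{k+1}(1+\Gamma_i). \tag{21}$$
By Lemma 1, $\mathbb E\,\xi^{-(1+\Gamma_i)}=(1-\rho)/(\xi-\rho)=1/\sigma$, where $\sigma=\sigma(g)$. Therefore
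$$\mathbb E\,\xi^{-R}\le\sigma^{-(k+1)}\quad(g<1),\qquad\mathbb E\,\xi^{-R}\ge\sigma^{-(k+1)}\quad(g>1). \tag{22}$$

**Step 2: records under the target.** Let $\tau_1<\tau_2<\cdots$ be the record times of an infinite i.i.d. $Q$ sequence, and let $R$ count those up to $T$. The numbers $g^j\,\mathbb P_Q(\tau=j)/\xi$ form a probability distribution on $j\ge1$. A renewal process with this step law passes $T$ exactly once, so
$$\mathbb E_Q\big[\xi^{-R-1}g^{\tau_{R+1}};\ \tau_{R+1}<\infty\big]=1.$$
We always have $\tau_{R+1}>T$. For $g>1$ it is also finite almost surely, because $\log Y$ has positive drift under $Q$. Thus
$$\mathbb E_Q\,\xi^{-R}\ge\xi g^{-T}\quad(g<1),\qquad\mathbb E_Q\,\xi^{-R}\le\xi g^{-T}\quad(g>1). \tag{23}$$

**Step 3: comparison.** For an unbiased decoder, the expectations in (22) and (23) are equal. Recall that $\xi$ lies between $1$ and $\sigma$. We get $g^{-T}\le\sigma^{-(k+2)}$ for $g<1$, and $g^{-T}\ge\sigma^{-(k+2)}$ for $g>1$.

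In both cases $k+2\ge\kappa(g)T$. Continuity covers $g=1$, and taking the supremum gives $k\ge\kappa^*T-2$. The limit in part 1 now follows from Theorem 1. ∎

## E Proof of Theorem 3

**The Rényi bound.** Fix $g\in I\setminus\{1\}$. By convexity there is a unique $\beta>0$ with $\mathbb E_P(g\ell)^\beta=1$, and $\beta>1$ exactly when $g<1$. The martingale $Y_{j\wedge\tau}^\beta$ is bounded and tends to $0$ on $\{\tau=\infty\}$. So $\mathbb E_P[Y_\tau^\beta;\tau<\infty]=1$, and Lemma 1 gives
$$\sigma(g)=\frac{\mathbb E_P[Y_\tau-1;\ \tau<\infty]}{\mathbb E_P[Y_\tau^\beta-1;\ \tau<\infty]}.$$
By Bernoulli's inequality, $\sigma(g)\le1/\beta$ if $\beta>1$, and $\sigma(g)\ge1/\beta$ if $\beta<1$. In both cases $|\log\sigma(g)|\ge|\log\beta|$. Since $\log g=-\beta^{-1}\log\mathbb E_P\ell^\beta$, the bound follows.

**The lower bound for the $\varepsilon$-profile.** Put $g=(1+t)/(1+\varepsilon)\in(1/b,1)$. The initial run of labels with ratio $1+\varepsilon$ has length $r$ with probability $2^{-r-1}$. So
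$$\mathbb E_PH\ge\sum_{r\ge0}2^{-r-1}(1+t)^r=\frac1{1-t}.$$
By Lemma 1(3), $\sigma(g)=1-1/\mathbb E_PH\ge t$. Hence $\kappa(g)\ge\log(1/g)/\log(1/t)$.

**Asymptotics.** The choice $t=\varepsilon/\log(1/\varepsilon)$ gives $\kappa^*\ge(1-o(1))\varepsilon/\log(1/\varepsilon)$.

For the upper bound, put $\beta_0=1/(\varepsilon\log(1/\varepsilon))$. If $\beta\ge\beta_0$, then $\log\mathbb E_P\ell^\beta\le\beta\varepsilon$. So the ratio in the Rényi bound is at most
$$\varepsilon/\log\beta_0=(1+o(1))\,\varepsilon/\log(1/\varepsilon).$$
If $\beta\le\beta_0$, then $\beta\varepsilon=o(1)$. For small $\varepsilon$, Taylor's theorem gives $|\log\mathbb E_P\ell^\beta|\le\beta|\beta-1|\varepsilon^2$. Since $(\beta-1)/\log\beta\le\max\{1,\beta\}$, the ratio is at most $\varepsilon^2\beta_0=\varepsilon/\log(1/\varepsilon)$. ∎

## F Batch Decoding

We prove Theorem 4.

**Lower bound.** Use the hard instance of Appendix D, and call the label with ratio $1+\varepsilon$ *plus*. Put $k'=k+1$. We may assume $k'\le T$.

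Let $\Gamma_i$ be the longest initial run of pluses among the fresh parts of the $M$ sequences in call $i$. A union bound gives $\mathbb P(\Gamma_i\ge r\mid\text{past})\le M2^{-r}$.

An all-plus output requires $\sum_{i\le k'}(1+\Gamma_i)\ge T$. In that case $\Gamma_i\ge r_i$ for some integers $r_i\ge0$ with $\sum_i(1+r_i)=T$. There are at most $(eT/k')^{k'}$ such vectors. Unbiasedness therefore requires
$$\Big(\frac{1+\varepsilon}2\Big)^T\le\Big(\frac{eT}{k'}\Big)^{k'}M^{k'}\,2^{-(T-k')}.$$
With $h=(T/k')\log(1+\varepsilon)$, this reads $h-\log h\le\log\big(2eM/\log(1+\varepsilon)\big)$. Hence $h\le(1+o(1))\log(M/\varepsilon)$, which is the claimed bound.

**Upper bound.** For $M\le1/\varepsilon$, use Theorems 1 and 3. For $M>1/\varepsilon$, we produce
$$n=\lfloor(\log M-2\log\log M)/\varepsilon\rfloor$$
exact labels in every call. Put $\alpha=(1-\varepsilon)^n$, $\beta=(1+\varepsilon)^n$ and $\theta=(1-\alpha)/(\beta-\alpha)$.

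Draft $M$ independent label blocks, and mark each with probability $(L_n-\alpha)/(\beta-\alpha)$. The marks are independent and have probability $\theta$. Marked and unmarked blocks have laws
$$P_+=\frac{Q^{\otimes n}-\alpha P^{\otimes n}}{1-\alpha},\qquad P_-=\frac{\beta P^{\otimes n}-Q^{\otimes n}}{\beta-1},$$
and $Q^{\otimes n}=\beta\theta\,P_++\alpha(1-\theta)\,P_-$.

It suffices to select, using the marks alone, a marked block with probability $\beta\theta$ and an unmarked block otherwise. The choice is forced only when all marks agree. So this is possible if
$$\theta^M\le\beta\theta\qquad\text{and}\qquad(1-\theta)^{M-1}\le\alpha .$$
The first condition always holds. Since $\log(1/\alpha)\le(1-\alpha)(1+\log(1/\alpha))$, the second holds when $M-1\ge\beta(1+\log(1/\alpha))$. This is true for small $\varepsilon$, because $\beta\le M/\log^2M$ and $\log(1/\alpha)\le2\log M$.

The selection depends on labels only, so the proof of Lemma 2 lifts it to tokens. ∎

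## G Proofs of Section 4

Part 3 of Theorem 5 follows from Theorem 1. For the lower bounds, use the hard instance of Appendix D. If a decoder has bias at most $\delta$ on every target, then its output labels are within total variation $\delta$ of $Q^{\otimes T}$. Inequalities (21) and (22) hold without any assumption on the bias.

**Part 1.** Take $g=1$. Under $Q$, the law of large numbers for renewal processes and Lemma 1(2) give
$$R/T\to1/\mathbb E_Q\tau=\Delta(1)/(1-\rho).$$
For the decoder, (21) gives $R/T\le\kappa/(1-\rho)+o(1)$ with probability tending to one, uniformly over decoders. Since $\kappa<\Delta(1)$, the two laws become singular, so $\delta\to1$.

**Part 2, lower bound.** Choose $g\in I\setminus\{1\}$ with $\kappa(g)>\kappa$, and use the test function $\xi^{-R}$.

If $g<1$, it takes values in $[0,\xi^{-T}]$, so (22) and (23) give
$$\delta\ge\xi^T\big(\xi g^{-T}-\sigma^{-(k+1)}\big).$$
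If $g>1$, it takes values in $[0,1]$, and they give
$$\delta\ge\sigma^{-(k+1)}-\xi g^{-T}.$$
In each case, $\kappa<\kappa(g)$ makes the subtracted term exponentially smaller than the first. Hence $\delta\ge e^{-O(T)}$.

**Part 2, upper bound.** Run Algorithm 1 with $s=1$ on successive blocks. By (7) and Lemma 2, this is unbiased.

For general $s$, summing (7) over $z$ and using (6) gives $\mathbb E\,s^N=\prod_{m\le n}(1+(s-1)\delta_m)$. Subtract $1$, divide by $s-1$, and let $s\to1$. By the continuity in Lemma 3, at $s=1$ we have
$$\mathbb EN=\sum_{m\le n}\Delta_m(1)=n\Delta(1)+o(n).$$
Fix $n$ with $\mathbb EN+1<\kappa n$. The block costs are i.i.d. and bounded. By Hoeffding's inequality, their total exceeds $k$ with probability $e^{-\Omega(T)}$. Stop at the deadline in that event and output an arbitrary sequence. The resulting bias is $e^{-\Omega(T)}$. ∎
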